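# SHARP LIMITS ON THE GAIN FROM STABLE RANK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assuming that potential outcomes have the same copula at every covariate value raises the worst-case value of a treatment policy. The assumption cannot be tested, so it matters how much of a reported guarantee can be due to it. In this paper, we bound this amount over all conditional marginals. With two treatments, we derive the exact frontier between the shared-copula value and the rectangular value, which lets the copula vary freely. A policy that treats a fraction $p$ of the population gains at most $1/2-|2p-1|/6$, and its worst-case loss is at most halved. With $K$ treatments, when the assigned outcome is compared with the best alternative, the largest factor by which the loss can shrink is asymptotic to $\log K/\log\log K$. Over all monotone counterfactual utilities, it is asymptotic to $4K^2/\log K$. Each upper bound comes from an explicit copula, and each is matched by an explicit population.

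## 1 INTRODUCTION

Whether a policy gives an individual their best treatment depends on the joint distribution of the potential outcomes. Data identify only the conditional marginals. The usual response is to evaluate the policy under the least favorable coupling at each covariate value (Fan & Park, 2010; Kallus, 2022; Cui & Han, 2025). This gives the rectangular value.

Anonymous (2026) instead requires one unknown copula to hold at all covariate values, and calls the resulting increase in worst-case value the shared-copula gain $H(\pi)$. That paper characterizes when the gain vanishes and when it changes the optimal policy. For two treatments and Lipschitz quantile functions, it also bounds the effect of small departures from invariance.

The possible size of the gain is not determined there. If invariance holds, the gain measures how conservative the rectangular analysis is. If invariance fails, it is the amount by which the reported guarantee can exceed the true value. We therefore ask:

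> *How much of a policy's guarantee can come from copula invariance alone, and how does this depend on the number of treatments?*

Our approach is to find a single copula that is nearly least favorable for all marginals at once. With two treatments, such a copula gives up a factor of two. With more treatments, a failure may be caused by a few strong rivals or by many weak ones, and one copula cannot serve all these cases equally well.

We make three **contributions**. (1) We find the exact frontier between the two values for binary treatments, and the largest possible benefit of a policy switch. (2) For comparisons with the best of many alternatives, we find the largest loss ratio asymptotically, including its second-order term, and bound the additive gain uniformly in $K$. (3) For general monotone utilities, we find the largest loss ratio with its leading constant.

## 2 RELATED WORK

**Bounds under unknown dependence.** Makarov (1981) and Rüschendorf (1982) bound the distribution of a sum of two variables at one threshold. Firpo & Ridder (2019) show that these bounds are not uniformly sharp across thresholds. Côté & Wang (2026) study the largest probability that a copula can give a set, and characterize when one copula attains it on all level sets of a function. We quantify how close one copula can come on all monotone sets simultaneously. The upper bound of two for binary treatments is a short step from Makarov's argument and the joint mixability theorem of Wang & Wang (2016). To our knowledge, the frontier and the sharp many-treatment results are new.

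**Related gaps and techniques.** Bertsimas et al. (2023) compare coupled and constraint-wise uncertainty in robust optimization through geometric scaling factors. Angel & Spinka (2019) construct one coupling that is nearly optimal for all pairwise disagreements. Agrawal et al. (2012) compare worst-case dependence with independence, and our auxiliary bound $1-1/e$ is a standard calculation of that kind. Covariates act here like external randomization in p-value merging (Xu & Ramdas, 2023). One of our constructions randomizes the size of the triangular instance of Karp et al. (1990). Our second-moment argument is in the spirit of Mossel et al. (2022).

## 3 PROBLEM SETUP

**Populations and policies.** There are $K\ge2$ treatments, or arms, $a\in\{0,\dots,K-1\}$. A population consists of a law for the covariate $X$ and measurable conditional quantile functions $Q_a(u\mid x)$. As in Anonymous (2026), these are bounded and the conditional distributions are continuous, so each $Q_a(\cdot\mid x)$ is strictly increasing. The bound may depend on the population. Write $Q(u\mid x)=(Q_a(u_a\mid x))_a$, and let $\Pi_K$ be the set of copula measures on $(0,1)^K$. A policy assigns arm $a$ with probability $\pi_a(x)$. It is *constant* if it always assigns the same arm.

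**Counterfactual utilities.** Assigning arm $a$ to an individual with potential outcomes $y$ yields a Borel utility $w_a(y,x)\in[0,1]$. The utility is *monotone* if $w_a$ is nondecreasing in $y_a$ and nonincreasing in every other $y_b$. The main example is the *margin utility*
$$w_a(y,x)=s\Big(y_a-\max_{b\ne a}y_b\Big).$$
Here $s:\mathbb R\to[0,1]$ is any fixed nondecreasing score with $s(0)=0$ and $s(\tau)=1$ for some $\tau>0$. With $K=2$ and the ramp score $s_{\delta,\kappa}$, this is the utility of Anonymous (2026). With $s(t)=\mathbf 1\{t>0\}$, it indicates that the assigned arm is strictly best.

**Values and losses.** Let $c_{\pi,x}(u)=\sum_a\pi_a(x)\,w_a\{Q(u\mid x),x\}$, and define
$$\underline V_{\rm cc}(\pi)=\inf_{\gamma\in\Pi_K}\mathbb E_X\int c_{\pi,X}\,d\gamma,\qquad \underline V_{\rm rect}(\pi)=\mathbb E_X\inf_{\gamma\in\Pi_K}\int c_{\pi,X}\,d\gamma .$$
The inner infimum is universally measurable in $X$. The worst-case losses are $L_{\rm cc}=1-\underline V_{\rm cc}$ and $L_{\rm rect}=1-\underline V_{\rm rect}$. The gain is $H=\underline V_{\rm cc}-\underline V_{\rm rect}\ge0$.

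**Definition 1** (Invariance factor). *Let $\Lambda_K$ be the smallest constant such that $L_{\rm rect}(\pi)\le\Lambda_KL_{\rm cc}(\pi)$ for all populations and policies under the margin utility. Let $\Lambda_K^{\rm mon}$ be the smallest constant that works for all monotone utilities.*

## 4 SHARP BOUNDS ON THE SHARED-COPULA GAIN

We first reduce the problem to the construction of one copula. We then treat two arms, many arms, and general monotone utilities.

### 4.1 Reduction to Failure Sets

The *failure sets* of arm $a$ are
$$E_{a,x,z}=\{u:w_a\{Q(u\mid x),x\}\le z\},\qquad z\in(0,1).$$
The *capacity* of a set is $q(E)=\sup_{\gamma\in\Pi_K}\gamma(E)$.

**Lemma 1** (One-copula bound). *Suppose that $\gamma\in\Pi_K$, $\beta\ge0$ and $d_a\in\mathbb R$ satisfy $\gamma(E)\ge\beta q(E)+d_a$ for every failure set $E$ of every arm $a$ used by $\pi$. Then*
$$L_{\rm cc}(\pi)\ge\beta L_{\rm rect}(\pi)+\sum_a d_a\,\mathbb E\pi_a(X).$$

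**Lemma 2** (Rival profiles). *Let $E$ be a failure set of arm $a$, either for the margin utility or for a monotone utility with $K=2$. There are nonincreasing functions $h_b:(0,1)\to[0,1]$, $b\neq a$, such that*
$$E\supseteq\bigcup_{b\ne a}\{1-u_b<h_b(u_a)\},\qquad \sum_{b\ne a}h_b(t)\ge q(E)-t\quad\text{for all }t. \tag{1}$$

Appendix A.1 proves both lemmas. Lemma 2 bounds the total threat posed by the rival arms from below. A shared copula must exploit this threat without knowing its size or how it is divided among them.

### 4.2 The Exact Frontier for Two Treatments

For $r,p\in[0,1]$, put $\theta=|2p-1|$ and
$$\Phi(r,p)=\begin{cases}\dfrac{1-\theta}{2}+\sqrt{2\theta r}-\dfrac r2,& r\le\theta/2,\\[2mm] \dfrac{1+r}{2},& r\ge\theta/2.\end{cases}$$

**Theorem 1** (Binary frontier). *Let $K=2$. For every monotone utility, population and policy with $\mathbb E\pi_1(X)=p$,*
$$\underline V_{\rm cc}(\pi)\le\Phi\{\underline V_{\rm rect}(\pi),p\}.$$
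*Conversely, fix $r,p\in[0,1]$ and $\epsilon>0$. Under the margin utility, some population and deterministic policy satisfy $\mathbb E\pi_1(X)=p$, $\underline V_{\rm rect}(\pi)\in[r,r+\epsilon]$ and $\underline V_{\rm cc}(\pi)\ge\Phi(r,p)$. See Appendix A.2 for the proof.*

**Corollary 1** (Largest gain and largest policy switch). *Let $K=2$.*

1. *The supremum of $H(\pi)$ over populations and policies with treated fraction $p$ is $\frac12-\frac16|2p-1|$. Moreover, $\Lambda_2=\Lambda_2^{\rm mon}=2$.*
2. *If $\pi_R$ maximizes $\underline V_{\rm rect}$ over a class $\mathcal P$, then $\sup_{\pi\in\mathcal P}\underline V_{\rm cc}(\pi)-\underline V_{\rm cc}(\pi_R)\le1/2$.*
3. *The last bound is approached with the margin utility and $\mathcal P$ the deterministic policies. In the examples, treatment stochastically dominates control at every covariate value, yet every shared-copula optimum leaves half of the population untreated.*

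*See Appendix A.3 for the proof.*

Corollary 1 also gives a sensitivity bound. Whatever the true conditional copulas are, the true value falls below $\underline V_{\rm cc}(\pi)$ by at most
$$\min\Big\{1-\underline V_{\rm cc}(\pi),\ \tfrac12-\tfrac16|2p-1|\Big\}.$$
The bound $L_Q\rho/\kappa$ of Anonymous (2026) is stronger when the violation radius $\rho$ is small relative to the quantile Lipschitz constant $L_Q$. The present bound needs neither quantity.

### 4.3 Many Treatments

The factor two does not extend to many arms, but it grows slowly. Let $\gamma_{\rm E}=0.577\ldots$ denote Euler's constant.

**Theorem 2** (Invariance factor for the margin utility). *As $K\to\infty$,*
$$\Lambda_K=\frac{\log K}{\log\log K-\gamma_{\rm E}}\Big\{1+O\big((\log K)^{-1/4}\big)\Big\}.$$
*The lower bound holds for a constant policy that is optimal under every family of conditional copulas. See Appendix A.4 for the proof.*

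A failure probability can be spread over any number of rivals between $1$ and $K-1$, which gives about $\log K$ scales. A shared copula must divide each rival's upper tail among these scales. The factor $\log\log K$ appears because mass given to one scale also serves about that many neighboring scales.

Large ratios require small losses, as the next result shows that the additive gain stays away from one and its proof gives $L_{\rm cc}\ge L_{\rm rect}-1+e^{-L_{\rm rect}}$.

**Theorem 3** (Additive gain). *Under the margin utility, $H(\pi)\le1-1/e$ for every $K$, population and policy. For constant policies,*
$$H(\pi)\le(1+\sqrt2)\,e^{-\sqrt2}=0.5869\ldots,$$
*and the supremum over populations tends to this number as $K\to\infty$. See Appendix A.5 for the proof.*

For a constant policy, the largest gain thus moves from $1/3$ with two arms to about $0.587$ with many.

### 4.4 General Monotone Utilities

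With two arms, the margin utility is already the worst monotone utility. With many arms, utilities that depend on several rivals jointly allow a much larger ratio.

**Theorem 4** (Invariance factor for monotone utilities). *As $K\to\infty$,*
$$\Lambda_K^{\rm mon}=\{4+o(1)\}\frac{K^2}{\log K}.$$
*Restricted to constant policies, the factor is $\{4+o(1)\}K/\log K$. See Appendix A.6 for the proof.*

The proof establishes a fact about copulas themselves. One $K$-dimensional copula gives every decreasing Borel set at least $\{1-o(1)\}\log K/(4K)$ times its capacity, and the constant $1/4$ is optimal. The lower bound uses a utility that depends on the covariate.

## 5 NUMERICAL ILLUSTRATION

Table 1 inverts the formula in Theorem 1. It converts a reported shared-copula value into the value that remains guaranteed when invariance is dropped.

**Table 1:** Sharp lower bound on $\underline V_{\rm rect}$ for two treatments, to three decimals.

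| Reported $\underline V_{\rm cc}$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| $p\in\{0,1\}$ | 0.053 | 0.172 | 0.409 | 0.800 |
| $p\in\{1/4,3/4\}$ | 0.003 | 0.086 | 0.400 | 0.800 |
| $p=1/2$ | 0 | 0 | 0.400 | 0.800 |

High guarantees largely survive. A guarantee of one half for a balanced policy can be almost entirely due to the assumption.

## 6 CONCLUSION

Copula invariance can shrink a policy's worst-case loss by a factor of two with binary treatments. With many treatments, the factor is asymptotic to $\log K/\log\log K$ for margin utilities and to $4K^2/\log K$ for monotone utilities. These are population-level worst cases, and the extremal populations for the margin utility have outcome ranges that are large relative to $\tau$. We have not determined $\Lambda_K$ exactly for fixed $K\ge3$. For nonconstant policies and unrestricted $K$, we place the largest additive gain under the margin utility only between $(1+\sqrt2)e^{-\sqrt2}$ and $1-1/e$.

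## REFERENCES

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

Anonymous. Policy learning under stable rank dependence. Submission to ICLR 2027, 2026.

D. Bertsimas, L. Na, B. Stellato, and I. Wang. The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369, 2023.

B. Côté and R. Wang. The upper copula capacity. arXiv:2611.25237, 2026.

Y. Cui and S. Han. Policy learning with distributional welfare. *Journal of the American Statistical Association*, 2025.

Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 2010.

S. Firpo and G. Ridder. Partial identification of the treatment effect distribution and its functionals. *Journal of Econometrics*, 2019.

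N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*, 2022.

R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 1981.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

L. Rüschendorf. Random variables with maximum sums. *Advances in Applied Probability*, 1982.

B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research*, 2016.

Z. Xu and A. Ramdas. More powerful multiple testing under dependence via randomization. arXiv:2305.11126, 2023.

## A DETAILED PROOFS

Throughout, $R$ is uniform on $(0,1)$ and $\xi,\xi_0,\xi_1,\dots$ are standard exponential variables, all independent.

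### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For every $\gamma'\in\Pi_K$,
$$1-\int c_{\pi,x}\,d\gamma'=\sum_a\pi_a(x)\int_0^1\gamma'(E_{a,x,z})\,dz. \tag{2}$$
Since $q(E)\ge\gamma'(E)$, it follows that
$$1-\int c_{\pi,x}\,d\gamma\ge\beta\Big(1-\int c_{\pi,x}\,d\gamma'\Big)+\sum_a\pi_a(x)d_a .$$
Take the supremum over $\gamma'$, and then average over $X$. □

*Proof of Lemma 2.* In both cases $E=\bigcup_{b\ne a}\{(u_a,u_b)\in E_b\}$, where each $E_b$ is closed under lowering its first coordinate and raising its second. The section $\{v:(t,v)\in E_b\}$ is empty or an interval ending at $1$. Let $h_b(t)$ be its length. Then $h_b$ is nonincreasing and the inclusion holds. For each $t$,
$$E\subseteq\{u_a<t\}\cup\bigcup_{b\ne a}\{(t,u_b)\in E_b\}.$$
The union bound gives $q(E)\le t+\sum_bh_b(t)$. □

We will build copulas by applying the next lemma to each coordinate.

**Lemma 3** (Completion to a uniform rank). *Let $S,T$ take values in $(0,\infty]$ and never both be finite. Suppose that $\Pr(S\le t)\le t$ and $\Pr(T\le t)\le t$ for all $t>0$. On an extended probability space, there is a uniform $U$ with $U\le S$ and $1-U\le T$.*

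*Proof.* Let $Z=1/T-1/S$ have distribution function $F$, and draw $U$ uniformly from $[F(Z-),F(Z)]$. This randomized probability integral transform is uniform. If $S<\infty$, then $U\le F(-1/S)\le S$. If $T<\infty$, then $1-U\le1-F\{(1/T)-\}\le T$. □

### A.2 Proof of Theorem 1

*Proof.* By symmetry, take $p\ge1/2$. Write $W=U_0-U_1$.

**Step 1: Upper bound.** Uniform laws on intervals of lengths $l_i$ admit a coupling with constant sum if $2\max_il_i\le\sum_il_i$ (Wang & Wang, 2016, Theorem 3.1). Fix $\alpha\in(0,1/2]$ and use the lengths $1-\alpha$, $1-\alpha$ and $2\alpha$. Since the means match, we obtain a pair with
$$U_0\sim{\rm Unif}(\alpha,1),\qquad U_1\sim{\rm Unif}(0,1-\alpha),\qquad W\sim{\rm Unif}(0,2\alpha).$$
Use this pair with probability $1-\alpha$. Otherwise, draw $U_0\sim{\rm Unif}(0,\alpha)$ and put $U_1=1-U_0$. The mixture $\gamma$ is a copula.

Under $\gamma$, the variable $W$ has density $\beta=(1-\alpha)/(2\alpha)$ on $(0,2\alpha)$ and density $1/2\le\beta$ on $(-1,-1+2\alpha)$. By (1), a failure set of capacity $q$ contains $\{W>1-q\}$ for arm 1 and $\{-W>1-q\}$ for arm 0. These events have probability at least $1-\alpha-\beta(1-q)$ and $\alpha-\beta(1-q)$, respectively. With $r=\underline V_{\rm rect}(\pi)$, Lemma 1 gives
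$$\underline V_{\rm cc}(\pi)\le p\alpha+(1-p)(1-\alpha)+\beta r=\frac{1-\theta}2+\theta\alpha+\frac r{2\alpha}-\frac r2 .$$
The infimum over $\alpha\in(0,1/2]$ is $\Phi(r,p)$.

**Step 2: A location family.** Let $X=(a,\Delta)$ with $\Delta\in[0,1]$, and let the policy assign arm $a$. Set
$$Q_a(u\mid X)=\frac\tau\epsilon(u+\Delta+\epsilon),\qquad Q_{1-a}(u\mid X)=\frac\tau\epsilon u .$$
The utility is one if $u_{1-a}-u_a\le\Delta$, and zero if $u_{1-a}-u_a\ge\Delta+\epsilon$. In particular, it is one whenever $u_a\ge1-\Delta$. The coupling $U_{1-a}=U_a+\Delta+\epsilon \bmod 1$ gives expected utility at most $\Delta+\epsilon$. Hence $\mathbb E\Delta\le\underline V_{\rm rect}\le\mathbb E\Delta+\epsilon$.

**Step 3: The extremal covariate law.** First let $r\le\theta/2$, and write $r=2\theta\alpha^2$ with $\alpha\in[0,1/2]$. Take two groups of mass $(1-\theta)/2$ each, with $\Delta=0$ and opposite assignments. Under any shared copula, they contribute at least
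$$\tfrac{1-\theta}2\{\Pr(W\le0)+\Pr(W\ge0)\}\ge\tfrac{1-\theta}2 .$$
The remaining mass $\theta$ has $a=1$ and $\Delta=(2\alpha-R)_+$. Overall, the treated fraction is $p$ and $\mathbb E\Delta=r$.

Fix a copula and put $y=\Pr(W\le0)$. Since $\mathbb EW=0$ and both ranks are uniform,
$$\mathbb EW_+=\mathbb E[(U_1-U_0)\mathbf 1\{W\le0\}]\le(y-y^2/2)-y^2/2=y(1-y).$$
In the third group, $\Pr(\Delta\ge t)\ge2\alpha-t$ for $t>0$. Its expected utility is therefore at least
$$y+2\alpha(1-y)-y(1-y)=(y-\alpha)^2+2\alpha-\alpha^2 .$$
Thus $\underline V_{\rm cc}\ge(1-\theta)/2+\theta(2\alpha-\alpha^2)=\Phi(r,p)$.

For $r>\theta/2$, start from the population for $r=\theta/2$. Independently reset $\Delta$ to $1$ with the probability that makes $\mathbb E\Delta=r$. Reset individuals have utility one, so the lower bound follows the segment from $(\theta/2,\,1/2+\theta/4)$ to $(1,1)$. This segment is $(1+r)/2$. □

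### A.3 Proof of Corollary 1

*Proof.* The function $\Phi(r,p)-r$ is maximized at $r=2\theta/9$, where it equals $1/2-\theta/6$. Taking $\alpha=1/2$ in Step 1 above gives $L_{\rm rect}\le2L_{\rm cc}$. The populations with $r=0$ and $p=1/2$ approach equality. This proves part 1. Part 2 follows from
$$\underline V_{\rm cc}(\pi)\le\underline V_{\rm rect}(\pi)+\tfrac12\le\underline V_{\rm rect}(\pi_R)+\tfrac12\le\underline V_{\rm cc}(\pi_R)+\tfrac12 .$$

For part 3, let $X$ be uniform on $\{2\tau,4\tau\}$. Take $Q_0(u\mid x)=\sigma u$ and $Q_1(u\mid x)=\sigma u+x$, with $\sigma>8\tau$. Treatment has utility one whenever $u_1\ge1-\tau/\sigma$, while control has utility zero when $U_0=U_1$. So $\pi_R$ treats everyone, and treating no one has shared-copula value zero. The copula $U_0=U_1+4\tau/\sigma\bmod1$ shows that $\underline V_{\rm cc}(\pi_R)\le4\tau/\sigma<1/2$.

Now treat only those with $X=4\tau$. They have utility one when $\sigma W\le3\tau$, and the others have utility one when $\sigma W\ge3\tau$. This policy has shared-copula value at least $1/2$, so neither constant policy is optimal. Let $\sigma\to\infty$. □

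### A.4 Proof of Theorem 2

*Proof.* For $\nu>0$, define
$$\psi(\nu)=\mathbb E\frac{\nu}{\nu+\xi}=\int_0^1\{1-e^{-\nu(1/t-1)}\}\,dt,$$
and set $\psi(0)=0$. Both expressions equal $\Pr\{R<\nu/(\nu+\xi)\}$. The function $\psi$ is increasing and concave. The standard expansion of the exponential integral gives, as $\nu\downarrow0$,
$$\psi(\nu)=\nu e^\nu\int_\nu^\infty\frac{e^{-t}}t\,dt=\nu\{\log(1/\nu)-\gamma_{\rm E}\}\{1+O(\nu)\}. \tag{3}$$
Put $\eta=(\log K)^{-1/4}$ and $\psi_K=\psi(1/\log K)$. It suffices to show that $\Lambda_K\psi_K=1+O(\eta)$. We take $K$ large throughout.

**Step 1: The copula.** Let $\nu=(1-\eta)/\log K$. For each arm $b$, set
$$(S_b,T_b)=\begin{cases}(R,\ \infty),&\xi_b\ge\eta,\\ \big(\infty,\ R(\eta/K+\xi_b/\nu)\big),&\xi_b<\eta.\end{cases}$$
Clearly $\Pr(S_b\le t)\le t$. Since $\log(1+K/\nu)=\log K+O(\log\log K)$, we also have
$$\Pr(T_b\le t)\le\int_0^\eta\frac{t\,dy}{\eta/K+y/\nu}=t\nu\log(1+K/\nu)\le t .$$
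Lemma 3 gives a copula $\gamma_1$ with $U_b\le S_b$ and $1-U_b\le T_b$ for all $b$. Let $\gamma_2$ be the copula in which each $U_b$ equals $R$ or $1-R$ according to independent fair coins. Set $\gamma=(1-\eta)\gamma_1+\eta\gamma_2$.

**Step 2: Upper bound.** Take a failure set $E$ of any arm $a$, with capacity $q>0$ and profiles $h_b$ as in (1). Put $t_0=\eta^2q$.

Suppose first that $h_b(t_0)\ge t_0$ for some $b$. Under $\gamma_2$, the event $\{R<t_0,\ U_a=R,\ U_b=1-R\}$ implies $U\in E$. Hence $\gamma(E)\ge\eta^3q/4\ge\psi_Kq$.

Suppose instead that $h_b(t_0)<t_0$ for all $b$, and work under $\gamma_1$. Put $q'=(1-\eta)q$ and condition on $R=t\in[\nu\eta q,q']$. Define
$$k_b=h_b(\max\{t,t_0\}),\qquad y_b=\nu(k_b/t-\eta/K)_+ .$$
Then $y_b\le\nu t_0/t\le\eta$. By (1), $\sum_bk_b\ge q-t_0-t$, so
$$\sum_{b\ne a}y_b\ge\nu\{(1-\eta^2)q/t-1-\eta\}\ge\nu(q'/t-1).$$
If $\xi_a\ge\eta$ and $\xi_b<y_b$ for some $b\ne a$, then $U_a\le t$ and
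$$1-U_b\le T_b<k_b\le h_b(t)\le h_b(U_a).$$
Thus $U\in E$, and independence of the exponential variables gives
$$\gamma_1(E)\ge e^{-\eta}\int_{\nu\eta q}^{q'}\{1-e^{-\nu(q'/t-1)}\}\,dt\ge e^{-\eta}\{q'\psi(\nu)-\nu\eta q\}.$$
Concavity gives $\psi(\nu)\ge(1-\eta)\psi_K$, and (3) gives $\nu\le\psi_K$. Therefore $\gamma_1(E)\ge(1-4\eta)\psi_Kq$.

In both cases, $\gamma(E)\ge(1-5\eta)\psi_Kq$. Lemma 1 yields $\Lambda_K\psi_K\le(1-5\eta)^{-1}$.

**Step 3: List populations.** Let $n=K-1$, and fix an integer $M\ge2$. Let $B_1,B_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and let $N\in\{0,\dots,M\}$ be independent of them. The covariate is the list $X=(B_1,\dots,B_N)$. Let $j_b$ be the last position of arm $b$ in the list, or $0$ if it is absent. Set
$$Q_0(u\mid X)=\tau(u+3\lceil Mu\rceil),\qquad Q_b(u\mid X)=\tau\big[u+(3j_b+1)\mathbf 1\{u>1-1/M\}\big].$$
The policy always assigns arm 0.

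Write $I=\lceil MU_0\rceil$, and call a rival $b$ *high* if $U_b>1-1/M$. If $b$ is high and $j_b\ge I$, its outcome is at least that of arm 0. Otherwise, its outcome is at most $\tau(3I-1)$, which is at least $\tau$ below that of arm 0. So the utility is zero if $B_j$ is high for some $j$ with $I\le j\le N$, and it is one otherwise.

Given $X$, take $U_b=U_0+1-j_b/M\bmod1$. Each listed arm is then high when $I=j_b$, and these events are disjoint. Hence $ML_{\rm rect}$ is at least the expected number of distinct listed arms:
$$L_{\rm rect}\ge\frac1M\sum_{j\ge1}\Pr(N\ge j)(1-1/n)^{j-1}. \tag{4}$$
Under a shared copula, $U$ is independent of $X$. The fraction $\varphi$ of rivals that are high satisfies $\mathbb E\varphi=1/M$.

**Step 4: Lower bound.** Take $M=n$ and $N\le n-1$, with $\Pr(N\ge j)=1/(j+1)$ for $0\le j\le n-1$. Let $\ell_n=\sum_{i\le n}1/i$. Bernoulli's inequality in (4) gives $L_{\rm rect}\ge(\ell_n-2)/n$.

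Fix a shared copula and condition on $U$. If $\varphi=0$, there is no failure. Otherwise, the first $j\ge I$ with $B_j$ high is $I-1+G$, where $G$ is geometric on $\{1,2,\dots\}$ with parameter $\varphi$. A sum of $G$ independent standard exponentials has conditional mean $G$ and the law of $\xi/\varphi$. By Jensen's inequality, the conditional failure probability is at most
$$\mathbb E_G\frac1{I+G}\le\mathbb E_\xi\frac1{I+\xi/\varphi}=\frac{\psi(I\varphi)}I .$$
Now $\mathbb E(1/I)=\ell_n/n$ and $\mathbb E\varphi=1/n$. Jensen's inequality with weights proportional to $1/I$ gives
$$\mathbb E\frac{\psi(I\varphi)}I\le\frac{\ell_n}n\,\psi(1/\ell_n).$$
This bounds $L_{\rm cc}$, so
$$\Lambda_K\ge\frac{1-2/\ell_n}{\psi(1/\ell_n)}=\frac{1+O(1/\log K)}{\psi_K}.$$

Finally, arm 0 has utility one when $I=n$, an event of probability $1/n$. Any other arm has utility zero unless it is high, also an event of probability $1/n$. So arm 0 is optimal at every covariate value under every copula. □

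### A.5 Proof of Theorem 3

*Proof.* **Step 1: Upper bounds.** Under the independence copula, (1) gives
$$\gamma(E)\ge\int_0^q\{1-e^{-(q-t)}\}\,dt=q-1+e^{-q},\qquad q=q(E).$$
The right side is convex and increasing in $q$. By (2) and Jensen's inequality, $L_{\rm cc}\ge L_{\rm rect}-1+e^{-L_{\rm rect}}$. Hence $H\le1-1/e$.

Now let the policy always assign arm $a$. Put $\mu=e^{-\sqrt2}$ and
$$\nu(t)=\frac{\log_+\{(1-t)/\mu\}}{1-t},\qquad\text{so that}\qquad\int_0^1\nu(t)\,dt=\tfrac12\log^2\mu=1 .$$
Set $U_a=R$ and $T_b=\xi_b/\nu(R)\in(0,\infty]$ for $b\ne a$. Then $\Pr(T_b\le t)\le t\int\nu=t$, so Lemma 3 gives a copula with $1-U_b\le T_b$. By (1),
$$\gamma(E)\ge g(q):=\int_0^1\{1-e^{-\nu(t)(q-t)_+}\}\,dt .$$
Since $\int\nu=1$, the function $g$ is 1-Lipschitz. Therefore
$$q-g(q)\le1-g(1)=\int_0^1\min\Big\{1,\frac\mu{1-t}\Big\}\,dt=(1+\sqrt2)\mu .$$
Lemma 1 with $\beta=1$ gives the bound for constant policies.

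**Step 2: Sharpness.** Use the list population of Appendix A.4 with $N=M=\lfloor\sqrt n\rfloor$. By (4), $\underline V_{\rm rect}\le M/n$.

Fix a shared copula. Given $U$, the expected utility is $(1-\varphi)^m$, where $m=M-I+1$ is uniform on $\{1,\dots,M\}$. Put $\omega=M\varphi$, so that $\mathbb E\omega=1$. The elementary inequality $(1-\varphi)^m\ge e^{-m\varphi}-1/m$ and the bound $m/M\le1-U_0+1/M$ give
$$(1-\varphi)^m\ge e^{-(1-U_0)\omega}-\omega/M-1/m .$$
For each $t$, the function $y\mapsto e^{-(1-t)y}+\mu y$ is minimized over $y\ge0$ at $\nu(t)$. Since $\mathbb E\omega=\int\nu$, it follows that
$$\mathbb Ee^{-(1-U_0)\omega}\ge\int_0^1e^{-(1-t)\nu(t)}\,dt=(1+\sqrt2)\mu .$$
Thus $H\ge(1+\sqrt2)\mu-(1+\ell_M)/M-M/n$, and both error terms vanish as $K\to\infty$. □

### A.6 Proof of Theorem 4

*Proof.* **Step 1: One copula for all decreasing sets.** Let $\zeta_0,\dots,\zeta_{K-1}$ be independent of each other and of $R$, with distribution function $y^2/4$ on $(0,2)$. Since $\mathbb E(1/\zeta_i)=1$, we have $\Pr(R\zeta_i\le t)\le t$. Lemma 3 gives a copula $\gamma$ with $U_i\le R\zeta_i$ for all $i$.

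Let $E$ be a decreasing Borel set, and let $\gamma'$ be any copula with $q:=\gamma'(E)>0$. Draw $Z'\sim\gamma'(\cdot\mid E)$. Its marginal distribution functions $G_i$ are $1/q$-Lipschitz. So $Z_i=qG_i(Z_i')$ is uniform on $(0,q)$ and at most $Z_i'$. In particular, $Z\in E$ almost surely. Take $Z$ independent of $(R,\zeta)$.

Fix $\epsilon\in(0,1/2)$, and condition on $R=t\le(1-2\epsilon)q\log K/(4K)$. Put
$$g(z)=-\log\Pr(t\zeta_i\le z)=2\log_+(2t/z).$$
Then $\mathbb E\sum_ig(Z_i)\le4Kt/q\le(1-2\epsilon)\log K$. By Markov's inequality, the event $\mathcal A=\{\sum_ig(Z_i)\le(1-\epsilon)\log K\}$ has probability at least $\epsilon$. Define
$$D(\zeta)=\mathbb E_Z\Big[\mathbf 1_{\mathcal A}\,\mathbf 1\{t\zeta_i\le Z_i\text{ for all }i\}\,e^{\sum_ig(Z_i)}\Big].$$
We have $\mathbb ED=\Pr(\mathcal A)$. If $D>0$, then $t\zeta$ lies below a point of $E$, so $U\in E$.

Let $(\tilde Z,\tilde{\mathcal A})$ be an independent copy of $(Z,\mathcal A)$, and put $\Omega=\sum_ig(\max\{Z_i,\tilde Z_i\})$. Integrating over $\zeta$ gives $\mathbb ED^2=\mathbb E[\mathbf 1_{\mathcal A}\mathbf 1_{\tilde{\mathcal A}}e^\Omega]$. Moreover,
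$$\mathbb E\Omega\le K\int_0^{2t}2\log(2t/z)\,\frac{2z}{q^2}\,dz=\frac{4Kt^2}{q^2}\le\frac{\log^2K}K .$$
On $\mathcal A$, we have $e^\Omega\le1+\Omega e^\Omega\le1+\Omega K^{1-\epsilon}$. Hence $\mathbb ED^2\le\Pr(\mathcal A)^2+K^{-\epsilon}\log^2K$. The Cauchy–Schwarz inequality gives $\Pr(D>0)\ge(\mathbb ED)^2/\mathbb ED^2$. Integrating over $t$ and taking the supremum over $\gamma'$, we obtain
$$\gamma(E)\ge\frac{1-2\epsilon}{1+\epsilon^{-2}K^{-\epsilon}\log^2K}\cdot\frac{\log K}{4K}\,q(E). \tag{5}$$

**Step 2: Upper bounds.** Failure sets of arm $a$ become decreasing when all other coordinates are reflected. The correspondingly reflected copula satisfies (5) for that arm. The uniform mixture of these $K$ copulas satisfies (5) for every arm, with an extra factor $1/K$. Apply Lemma 1, let $K\to\infty$, and then let $\epsilon\downarrow0$. This proves both upper bounds.

**Step 3: The extremal population.** Let $n=K-1$ and $Q_b(u\mid x)=u$, and write $v_b=1-u_b$. The covariate is $X=(a,\sigma,\lambda)$, where:

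- $a$ is a uniform arm, which the policy assigns;
- $\sigma$ is a uniform labeling of the other arms by $1,\dots,n$;
- $\lambda$ is independent of these, with density $C\lambda^{-2}$ on $[\lambda_0,1/(2n)]$.

Let $\sigma_1,\dots,\sigma_n$ be the cyclic shifts of the labels. The utility of arm $a$ is zero if $u_a<1/2$ and there is a $k$ with $v_b\le\lambda\sigma_k(b)$ for all $b\ne a$. It is one otherwise. Give the other arms utility zero. This utility is monotone.

Given $X$, consider the following copula. With probability $n\lambda$, draw $k$ uniformly, draw $u_a$ uniformly on $(0,n\lambda)$, and draw each $v_b$ uniformly on $(\lambda\sigma_k(b)-\lambda,\lambda\sigma_k(b))$. Otherwise, draw $u_a$ and all $v_b$ uniformly on $(n\lambda,1)$. The first branch always fails, so
$$L_{\rm rect}\ge n\,\mathbb E\lambda=Cn\log\frac1{2n\lambda_0}. \tag{6}$$

**Step 4: Loss under a shared copula.** Fix $u$. Failure requires $a$ to be the only arm with $u_a<1/2$, which has probability at most $1/K$. Given such an $a$, let $F$ be the empirical distribution function of $(v_b)_{b\ne a}$. Revealing the labels in increasing order gives
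$$\Pr_\sigma\{v_b\le\lambda\sigma(b)\text{ for all }b\ne a\}=\prod_{j=1}^n\frac{\{nF(j\lambda)-j+1\}_+}{n-j+1}\le\prod_{j\ge1}F(j\lambda).$$
The last product may run over all $j\geq1$ because the probability vanishes unless $F(n\lambda)=1$. Since $F$ is nondecreasing, this product is at most $e^{-J(\lambda)}$, where
$$J(\lambda)=-\frac1\lambda\int_\lambda^\infty\log F(z)\,dz\in[0,\infty].$$
By a union bound over shifts, the failure probability given $(u,a,\lambda)$ is at most
$$\min\{1,ne^{-J(\lambda)}\}=\Pr\{J(\lambda)\le\log n+\xi\}. \tag{7}$$

Put $\mathcal I=\int_{\lambda_0}^\infty F(z)z^{-2}\,dz$. Suppose that $\lambda\ge\lambda_0$ and $J(\lambda)\le A$, where $A\ge\log n>2$. Let $m=A\lambda/2$ and $f(z)=\min\{1,z^2/m^2\}$. We have $F\ge f(1+\log F-\log f)$, $\log F\le0$ and $f(z)z^{-2}\le m^{-2}$. Therefore
$$\mathcal I\ge\int_\lambda^\infty\frac{f(1-\log f)}{z^2}\,dz-\frac{A\lambda}{m^2}=\frac4{A\lambda}\Big\{1-\frac{3+2\log(A/2)}A\Big\}.$$
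So every such $\lambda$ satisfies $1/\lambda\le\{1+o(1)\}A\mathcal I/4$, where the $o(1)$ term can be bounded in terms of $n$ alone. The same quantity then bounds the $\lambda^{-2}d\lambda$-measure of $\{\lambda\ge\lambda_0:J(\lambda)\le A\}$.

Take $A=\log n+\xi$ and use (7). The failure probability given $u$ is at most $\{1+o(1)\}C\mathcal I\log n/(4K)$. Finally, $F(z)\le n^{-1}\sum_{b=0}^n\mathbf 1\{v_b\le z\}$, and the right side has expectation $(K/n)\min\{z,1\}$ under every copula. Hence
$$L_{\rm cc}\le\{1+o(1)\}\frac{C\log n}{4K}\Big(1+\log\frac1{\lambda_0}\Big). \tag{8}$$
Divide (6) by (8) and let $\lambda_0\downarrow0$. This gives $\Lambda_K^{\rm mon}\ge\{4-o(1)\}K^2/\log K$.

For a constant policy, fix $a$ in Step 3. The factor $1/K$ disappears from (8), and the ratio is at least $\{4-o(1)\}K/\log K$. □
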